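# MEASURING REWARD HACKING BEFORE TRAINING: DIMENSION-FREE AUDITS FOR PRODUCT AND GAUSSIAN UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A verifier's error rate on current responses does not say whether an update can exploit those errors. We show that, for two families of updates, this can be measured before training with a number of trusted labels independent of dimension. A fixed, arbitrary generator turns independent random coordinates into a response. An update either changes each coordinate's law separately or, for Gaussian coordinates, shifts their mean. It is subject to a KL budget $K$ on the coordinates. For any bounded verifier and utility, one nonadaptive audit estimates the entire set of attainable (verifier score, true correctness) pairs to within $\epsilon$. It uses $(e^K/\epsilon)^{O(1)}$ labels for uniform binary coordinates or Gaussian shifts, and $\exp(O(K(K+\log(1/\epsilon))/\epsilon))$ labels for arbitrary coordinate spaces, where $K\ge1$. The audit labels random recombinations of a bounded number of initial samples. In contrast, for $H$ binary tokens, labelling fresh rollouts requires $\Omega(H)$ labels, even from adaptively chosen policies within the budget. Exhibiting an exploiting update requires $\Omega(H)$ labels under any design. For product updates, exponential dependence on $K$ is necessary. The bounds are information-theoretic and their constants are large.

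## 1 INTRODUCTION

Reinforcement learning with verifiable rewards optimizes an inexpensive check $V$ in the hope of improving trusted correctness $U$ (Shao et al., 2024). The two scores can separate as optimization proceeds (Gao et al., 2023). Before training, one would like to know how far they can separate within the intended KL budget, and what a rising verifier score will guarantee.

Anonymous (2027) shows that reliability summaries omit the information needed for such questions. That work characterizes the exact moments that compare a finite menu of updates, and bounds the reuse of one contrast in a two-parameter family. It leaves open how to obtain a small audit that stays valid over a rich family. Dimension is the apparent obstacle: an update can move in many directions, and errors may align with any of them.

We show that an audit can measure the worst alignment without finding its direction. We study product updates and Gaussian mean shifts, with the budget measured on the coordinates being updated. We assume nothing about $U$ or $V$ beyond boundedness. There are three contributions.

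First, we give an audit whose label count depends on the budget and accuracy alone. It recovers all attainable pairs of verifier score and correctness, for every smaller budget at once. Its guarantee therefore covers any optimizer and any number of steps, provided the result stays in the family and within the budget.

Second, we show that ordinary auditing cannot achieve this. For $H$ binary tokens, two utility worlds have the same limiting initial error rate, while their worst updates have error rates below 6% and above 94%. Distinguishing them from fresh rollouts of policies within the budget takes $\Omega(H)$ labels. Our audit needs a constant number, although each of its responses is distributed exactly as an initial rollout.

Third, we show which costs remain. Locating an exploiting update takes $\Omega(H)$ labels under any design. For product updates, the dependence on the budget must be exponential.

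## 2 Related Work

*Audits and reward hacking.* Laidlaw et al. (2025) relate a proxy's correlation under the base policy to regularized improvement. Gupta & Joshi (2026) observe that static audits may understate the errors met during training, and Hu et al. (2026) study finite-sample certificates for individual updates. We estimate the actual worst case over a family, with error bounds in both directions.

*Estimating a value without an optimizer.* In linear models, the best attainable performance can be estimated from fewer samples than learning requires (Kong & Valiant, 2018; Kong et al., 2020). Recent work compares the two tasks in linear bandits (arXiv:2612.11476). Our utility is arbitrary, and the objective is nonconvex in the policy parameters. Our lower bound uses an even single-index model and a second-moment calculation, as in phase retrieval (Mondelli & Montanari, 2018), extended to adaptively chosen rollout policies.

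*Property testing.* The closest mathematical results are dimension-free estimates of optimal correlation. Sampling theorems for dense constraint problems cover a fixed number of coordinates with large alphabets (Goldreich et al., 1998; Alon et al., 2003). De et al. (2019) estimate the best correlation with a Boolean function of few coordinates. De et al. (2021) treat functions of $k$ Gaussian directions with surface area $s$, using $k^{\mathrm{poly}(s/\epsilon)}$ queries. Our product theorem lets the number of coordinates and the alphabets grow together, and an update may change every coordinate. For uniform binary and Gaussian coordinates, its cost is polynomial in $1/\epsilon$.

*Borrowed tools.* Random partitions analyzed through orthogonal decompositions come from junta testing (Fischer et al., 2004; Blais, 2009). Learning a small stand-in for a function is the idea of implicit learning (Diakonikolas et al., 2007). Exchanging coordinates between samples is familiar from sensitivity analysis (Sobol', 2001). We combine these ideas to obtain a bounded-size problem with nearly the same scores at every KL level.

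## 3 Policy Updates and Attainable Scores

Let $x=(x_1,\dots,x_H)$ have law $P=\bigotimes_iP_i$, with each $P_i$ on a standard Borel space. A fixed measurable generator maps $x$ and independent randomness $\omega$, which includes the prompt, to a response. The verifier $V$ and trusted utility $U$ are fixed $[0,1]$-valued functions of the prompt and response. An update replaces $P$ by a law $Q$. Write

$$F(x)=\mathbb E_\omega(V,U)\in[0,1]^2,\qquad (J_V(Q),J_U(Q))=\mathbb E_QF .$$

We consider two families $\mathcal P(k)$ with budget $k$.

* **Product updates:** all $Q=\bigotimes_iQ_i$ with $\mathrm{KL}(Q\|P)\le k$.
* **Gaussian shifts:** $P=N(0,I_H)$, and all $Q=N(m,I_H)$ with $\mathrm{KL}(Q\|P)=\|m\|^2/2\le k$.

When the coordinates are tokens, the first family consists of factorized policies. When they are the Gumbel variables used to sample an autoregressive model, it contains the position-wise logit biases $b_{t,a}$ with $\sum_{t,a}(e^{-b_{t,a}}-1+b_{t,a})\le k$.

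The second family describes any network run with weights $\theta_0+\sigma x$, as in parameter-noise exploration (Plappert et al., 2018). It consists of all weight updates of norm at most $\sigma\sqrt{2k}$, with the noise kept as part of the policy.

The audit's targets are the score region and the worst gap,

$$\mathcal S(k)=\{(J_V(Q),J_U(Q)):Q\in\mathcal P(k)\},\qquad \mathrm{Gap}(k)=\sup_{Q\in\mathcal P(k)}[J_V(Q)-J_U(Q)]. \tag{1}$$

We compare regions by the Hausdorff distance $d$ induced by the maximum norm. To acquire one *label*, the auditor chooses $x$, runs the generator with fresh $\omega$, and observes $(V,U)$.

Accuracy does not determine these targets. Let the response be $x$, uniform on $\{-1,1\}^H$, and let $V\equiv1$. If the incorrect responses are those with $x_1=1$, then $\mathrm{Gap}(\log2)=1$. If they are those with $\prod_ix_i=1$, Pinsker's inequality and the AM–GM inequality give $\mathrm{Gap}(k)\le\frac12+\frac12(2k/H)^{H/2}$. The initial accuracy is $1/2$ in both cases.

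## 4 When On-Policy Labels Do Not Determine the Gap

One might respond by keeping raw records and auditing again at later checkpoints. Call an audit *on-policy* if, for each label, it chooses some $Q\in\mathcal P(K)$ from its history and receives a fresh $x\sim Q$ together with its label.

**Theorem 1** (Separation for on-policy audits)**.** *Let the response be $x$, uniform on $\{-1,1\}^H$, with $V\equiv1$ and product updates at $K=20$. There is a constant $c>0$ such that, for all large $H$, two distributions over fixed binary utilities, called safe and exploitable, satisfy the following.*

*(i) With probability $1-o(1)$, the initial error rate is $\eta+o(1)$ in both worlds, where $\eta=(1-e^{-1/8})/2$. With the same probability, $\mathrm{Gap}(K)\le0.06$ in the safe world and $\mathrm{Gap}(K)\ge0.94$ in the exploitable world.*

*(ii) For every on-policy audit with at most $cH$ labels, the two laws of its complete transcript are within total variation $1/10$.*

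*(iii) In the exploitable world, any audit with at most $H/20$ arbitrarily chosen labels outputs some $Q\in\mathcal P(K)$ with $J_V(Q)-J_U(Q)\ge1/2$ with probability $o(1)$.*

Appendix A gives the proof. In the exploitable world, errors depend on a hidden direction spread over all tokens. Part (iii) says that this direction is expensive to learn. Part (ii) says that fresh rollouts cannot detect its existence more cheaply, up to a constant factor. The next section separates detection from learning by making the audited responses dependent.

## 5 Recombined Responses and Their Reuse

For product updates, the audit has three steps.

1. Assign each coordinate independently and uniformly to one of $M$ blocks.
2. Draw $L$ independent parents from $P$.
3. Label $n$ children. Each child draws $a\in[L]^M$ uniformly and copies block $b$ from parent $a_b$.

For Gaussian shifts, draw independent $z_{b,\ell}\sim N(0,I_H)$ for $b\le M$ and $\ell\le L$. The child with index $a$ is $M^{-1/2}\sum_bz_{b,a_b}$.

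The index vectors form a reduced problem with $M$ positions and vocabulary $[L]$. The auditor estimates the scores of product policies on this problem by truncated importance weighting. Its output $\widehat{\mathcal S}(k)$ collects the estimates for reduced policies with KL at most $k$ and bounded second moments. Appendix B specifies all parameters.

**Theorem 2** (Dimension-free audit)**.** *There is a universal constant $C$ with the following property. Let $K\ge1$ and $0<\epsilon\le1/2$. For either family in Section 3, and for every $H$, generator, verifier and utility, the recombination audit satisfies*

$$\Pr\Big(\sup_{0\le k\le K}d\big(\widehat{\mathcal S}(k),\mathcal S(k)\big)\le\epsilon\Big)\ge\frac9{10}. \tag{2}$$

*Its queries are nonadaptive, each has marginal law $P$, and their number is at most*

$$n\le\begin{cases}\exp\!\big(CK(K+\log(1/\epsilon))/\epsilon\big)&\text{for product updates on arbitrary spaces},\\[2pt] (e^{K/\alpha}/\epsilon)^C&\text{for product updates on finite spaces with all }P_i(x_i)\ge\alpha,\\[2pt] (e^{K}/\epsilon)^C&\text{for Gaussian shifts.}\end{cases}$$

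Appendix B gives the proof. The main concern is that the reduced problem might contain exploits absent from the original, for two reasons.

A reduced policy can correlate coordinates inside a block. However, the KL budget lets it respond substantially only to interactions that meet few blocks. Such an interaction rarely has two coordinates in the same random block.

A reduced policy can also overfit the sampled parents. However, a block affects the scores through bounded linear functionals on a Hilbert space, and these converge uniformly in every dimension. Both arguments convert a policy into one with nearly the same scores and no larger KL.

**Corollary 1** (Reuse throughout the budget)**.** *Let $I_k(v)$ be the set of $u$ for which $(v,u)$ is within $\epsilon$ of $\widehat{\mathcal S}(k)$. On the event in Eq. (2), the following hold for all $k\le K$.*

*(i) Every $Q\in\mathcal P(k)$ satisfies $J_U(Q)\in I_k(J_V(Q))$, even if $Q$ is chosen after the audit.*

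*(ii) For every $u\in I_k(v)$, the pair $(v,u)$ is within $2\epsilon$ of $\mathcal S(k)$.*

*(iii) The audit determines $\mathrm{Gap}(k)$ within $2\epsilon$ and $\sup_{Q\in\mathcal P(k)}J_U(Q)$ within $\epsilon$.*

These statements follow from the definition of $d$ and the triangle inequality. By (i), a later checkpoint's verifier score yields a correctness guarantee with no new trusted labels. By (ii), no valid guarantee based only on that score and the budget is substantially tighter. By (iii), the regret of any given update against the whole family can be measured with $O(\epsilon^{-2})$ further labels from that update.

Although dimension disappears from the cost, the budget cannot.

**Proposition 1** (Dependence on the budget)**.** *Let $K\ge1$ and $\epsilon\le1/3$. Suppose an audit, possibly adaptive, estimates $\mathrm{Gap}(K)$ for product updates within $\epsilon$, with probability $2/3$ for every binary utility. It needs at least $\frac13\lfloor e^{K/(3\epsilon)}\rfloor$ labels on some finite alphabet. With uniform binary coordinates, it needs at least $e^K/6$ labels for some $H$.*

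Appendix C gives the proof. For uniform binary coordinates and fixed $\epsilon$, the worst-case cost over all lengths is therefore $e^{\Theta(K)}$ as $K$ grows. For arbitrary alphabets and fixed $K$, the exponents in the two bounds differ by a factor $O(\log(1/\epsilon))$ as $\epsilon\to0$.

## 6 Discussion

Evaluating every update and describing the scores attainable by some update have very different costs. Theorem 1(iii) shows that the first task scales with dimension. Theorem 2 shows that the second need not. A certificate against reward hacking requires only the second.

The results have three limits. The constants are far too large for direct use, and we give no efficient method for optimizing the reduced problem. For arbitrary alphabets, the upper exponent is quadratic in $K$ and the lower exponent is linear. Finally, the budget applies to independent coordinates, and it can be much larger than the KL between response laws. General context-dependent fine-tuning of a noiseless network under a response-level budget is not covered.

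## 7 Conclusion

For product updates and Gaussian shifts within a fixed KL budget, one audit measures every attainable combination of verifier score and correctness, at a label cost independent of dimension. It can do so with too few labels to identify an exploiting update. The information comes from dependence among the audited responses, each of which is individually an ordinary initial rollout.

# A Separation for on-policy audits

This appendix proves Theorem 1. All implied constants are universal.

### A.1 The two worlds

Put $\theta=1/(2\sqrt H)$ and $c_0=e^{-1/8}$, so that $\eta=(1-c_0)/2\approx0.0588$. Let $U=1-E$, where the error indicators $E(x)$ are drawn independently and then fixed. In the safe world their mean is $\eta$. In the exploitable world, first draw $w$ uniformly from $\{-1,1\}^H$ and use the mean

$$g_w(x)=\tfrac12\big(1-\cos(\theta\langle w,x\rangle)\big).$$

A product policy is specified by its mean vector $m$. Within the budget, Pinsker's inequality gives $\|m\|^2\le40$.

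*Fixed labels have nearly their mean scores.* Condition on $w$, and let $\xi$ be $E$ minus its mean function. Its Fourier coefficients satisfy $\mathbb E\,\widehat\xi(S)^2\le2^{-H}$. By Cauchy–Schwarz,

$$|\mathbb E_m\xi|=\Big|\sum_S\widehat\xi(S)\prod_{i\in S}m_i\Big|\le\Big(\sum_S2^{-|S|}\widehat\xi(S)^2\Big)^{1/2}\prod_i(1+2m_i^2)^{1/2}.$$

The product is at most $e^{40}$, and the last sum has expectation at most $(3/4)^H$. Thus $\mathbb E_m\xi=o(1)$ uniformly over the family, with probability $1-o(1)$.

*Computing the scores.* Let $v\in[-2,2]^H$ and $\|m\|^2\le40$. The characteristic function $\mathbb E_me^{\mathrm i\theta\langle v,x\rangle}$ is a product of factors satisfying

$$\log\big(\cos\theta v_i+\mathrm i\,m_i\sin\theta v_i\big)=\mathrm i\theta m_iv_i-\theta^2v_i^2/2+O(m_i^2\theta^2+|m_i|\theta^3+\theta^4).$$

The remainders sum to $O(1/H)$. Therefore

$$\mathbb E_m\cos(\theta\langle v,x\rangle)=e^{-\theta^2\|v\|^2/2}\cos(\theta\langle v,m\rangle)+O(1/H). \tag{A.1}$$

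In the exploitable world, the policy $m$ has error rate

$$\tfrac12(1-c_0\cos t)+o(1),\qquad t=\theta\langle w,m\rangle. \tag{A.2}$$

At $m=0$ this is $\eta+o(1)$. The policy $m=2\pi w/\sqrt H$ has KL $2\pi^2+o(1)<20$ and $t=\pi$, so its error rate is $1-\eta+o(1)>0.94$. In the safe world, every policy in the family has error rate $\eta+o(1)<0.06$. This proves (i).

### A.2 Indistinguishable transcripts

Fix a small constant $\delta>0$, and suppose the audit uses $n\le\delta^2H$ labels. Include its random seed in the transcript. Each policy has atoms of mass at most $2^{-H}e^{\sqrt{40H}}$, so a response repeats with probability $o(1)$. At that cost in total variation, we may draw every label afresh from its Bernoulli mean.

*A stopped experiment.* Let $m_j$ be the policy chosen at step $j$, and put $t_j=\theta\langle w,m_j\rangle$. Call step $j$ active if $\sum_{l\le j}t_l^4\le\delta$. This is determined before $x_j$ is drawn. The stopped experiment uses error probability $g_w(x_j)$ at active steps and $\eta$ otherwise.

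Write $\mathbb E_0$ for expectation in the safe world. Given $w$, the stopped experiment has likelihood ratio

$$Z_w=\prod_{j\text{ active}}\Big(1+\frac{(g_w(x_j)-\eta)(E_j-\eta)}{\eta(1-\eta)}\Big).$$

*The second moment.* Let $w'$ be an independent copy of $w$, with corresponding $t'$, and put $r=\langle w,w'\rangle/H$. Applying Eq. (A.1) to $w$, $w'$ and $w\pm w'$ gives

$$\begin{aligned}4\,\mathbb E_m(g_w-\eta)(g_{w'}-\eta)=c_0^2\big[&(\cosh\tfrac r4-1)\cos t\cos t'+\sinh\tfrac r4\,\sin t\sin t'\\&+(1-\cos t)(1-\cos t')\big]+O(1/H).\end{aligned}$$

The right side is $O(r^2+t^4+t'^4+1/H)$.

If step $j$ is active for both directions, the product of its two likelihood factors therefore has conditional mean at most $\exp(C(r^2+t_j^4+t_j'^4+1/H))$. Otherwise that mean is one. Dividing by these predictable bounds gives a supermartingale. The definition of an active step then yields

$$\mathbb E_0Z_wZ_{w'}\le\exp\big(C(\delta^2Hr^2+3\delta)\big). \tag{A.3}$$

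The variable $\sqrt H\,r$ is a normalized sum of independent signs, so $\mathbb Ee^{sHr^2}\le(1-2s)^{-1/2}$ for $0\le s<1/2$. Hence $\mathbb E_0(\mathbb E_wZ_w)^2\le1+O(\delta)$. The stopped and safe transcripts are within total variation $O(\sqrt\delta)$.

*Stopping is unlikely.* For small $\delta$, the same estimates give

$$\mathbb E_0\big\|\mathbb E_w[Z_ww^{\otimes4}]\big\|^2=\mathbb E_{w,w'}\big[\langle w,w'\rangle^4\,\mathbb E_0Z_wZ_{w'}\big]=O(H^2).$$

Each $m_j$ is a function of the transcript. In the stopped experiment, Cauchy–Schwarz therefore gives

$$\mathbb E\,t_j^4=\theta^4\,\mathbb E_0\big\langle m_j^{\otimes4},\mathbb E_w[Z_ww^{\otimes4}]\big\rangle\le\theta^4\cdot40^2\cdot O(H)=O(1/H).$$

By Markov's inequality, some step is inactive with probability $O(n/(H\delta))=O(\delta)$. The stopped and exploitable experiments can be coupled to agree until such a step. The total distance between the two worlds is thus $O(\sqrt\delta)+o(1)$. A sufficiently small $\delta$ proves (ii), with $c=\delta^2$.

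### A.3 Finding an exploit

Fix the auditor's seed. With $n$ binary labels, it has at most $2^n$ possible outputs $m$. By Eq. (A.2), outside an event of probability $o(1)$, a successful output must have $|t|\ge1$. Equivalently, $|\langle w,m\rangle|\ge2\sqrt H$.

For fixed $m$, Hoeffding's inequality bounds the probability of this event over $w$ by $2e^{-H/20}$. The success probability is at most $2^{n+1}e^{-H/20}+o(1)$, which is $o(1)$ for $n\le H/20$. This proves (iii). □

# B Proof of the dimension-free audit

The proof has four parts. We truncate likelihood ratios to low degree, merge coordinates into blocks, replace each block by sampled values, and estimate the resulting finite problem.

### B.1 Parameters and truncation

Set $\gamma=\epsilon/50$ and choose $R$ and $\Lambda$ as follows.

| Case | $R$ | $\Lambda$ |
|---|---|---|
| Arbitrary product spaces | $3Ke^{1+K/\gamma}$ | $\infty$ |
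| Atoms at least $\alpha$ | $e^{2K/\alpha}$ | $e^{2K/\alpha}$ |
| Gaussian shifts | $e^{2K}$ | $e^{2K}$ |

Define

$$D=\lceil16K+\log_2(1/\gamma)\rceil,\qquad W=\min\{\Lambda,(1+2R)^{D/2}\},$$

$$M=\lceil(4W/\gamma)^4R^2D^2\rceil,\qquad G=\lceil8MW/\gamma\rceil,\qquad L=(102\,G^6)^2 .$$

In every case $K\le R\le W$.

On any product of $M$ probability spaces, consider a product density $q=\prod_bq_b$. Write

$$h_b=q_b-1,\qquad \kappa_b=\mathbb E\,q_b\log q_b,\qquad \chi_b=\mathbb Eh_b^2.$$

Call $q$ *$k$-admissible* if

$$\sum_b\kappa_b\le k,\qquad\sum_b\chi_b\le R,\qquad\prod_b(1+\chi_b)\le\Lambda. \tag{B.1}$$

Its truncation is $q^{\le D}=\sum_{B\subseteq[M],\,|B|\le D}\prod_{b\in B}h_b$. The summands are orthogonal, so $\|q^{\le D}\|_2^2=\sum_{|B|\le D}\prod_{b\in B}\chi_b$. In particular,

$$\sum_b\chi_b\le2R\ \text{ and }\ \prod_b(1+\chi_b)\le\Lambda^2\quad\Longrightarrow\quad\|q^{\le D}\|_2\le W. \tag{B.2}$$

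Let $\Phi(h)=(1+h)\log(1+h)-h$, so that $\kappa_b=\mathbb E\Phi(h_b)$. The standard inequality $\Phi(h)\ge h^2/(2+2h/3)$ for $h\ge-1$ implies

$$\min(h^2,|h|)\le\tfrac83\Phi(h). \tag{B.3}$$

**Lemma B.1** (Low degree in $L^1$)**.** *If $\sum_b\kappa_b\le K$, then $\|q-q^{\le D}\|_1\le\gamma$.*

*Proof.* Every complex $u$ satisfies $|1+u|\le1+\operatorname{Re}u+\min(|u|^2/2,2|u|)$. Take $u=zh_b$ with $|z|=2$. Since $\mathbb Eh_b=0$, Eq. (B.3) gives $\|1+zh_b\|_1\le1+11\kappa_b$. By independence,

$$\Big\|\prod_b(1+zh_b)\Big\|_1\le e^{11K}.$$

By Cauchy's integral formula, the coefficient of $z^j$ has $L^1$ norm at most $2^{-j}e^{11K}$. Summing over $j>D$ gives $2^{-D}e^{11K}\le\gamma$. □

**Lemma B.2** (Clipping)**.** *If $\sum_b\kappa_b\le k\le K$, there is a product density within total variation $\gamma$ of $q$ that satisfies $\sum_b\kappa_b\le k$ and $\sum_b\chi_b\le3Ke^{1+K/\gamma}$.*

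*Proof.* Let $T=e^{1+K/\gamma}$ and $q'_b=\max\{c_b,\min(q_b,T)\}$. By continuity, some $c_b\in[0,1]$ makes its mean one. Each value moves toward one without crossing it, so $\kappa_b$ does not increase.

For $q_b\ge T$ we have $\Phi(h_b)\ge q_b(\log T-1)$. The total variation in block $b$ is therefore $\mathbb E(q_b-T)_+\le\gamma\kappa_b/K$. These distances sum to at most $\gamma$.

Finally, $|q'_b-1|\le T$ and Eq. (B.3) give $\mathbb E(q_b'-1)^2\le3T\kappa_b$. □

### B.2 Merging coordinates

For product updates, let $\beta:[H]\to[M]$ be the random assignment. Block $b$ is the product of the coordinates in $\beta^{-1}(b)$, or a single point if there are none. For Gaussian shifts, the blocks are independent $\xi_b\sim N(0,I_H)$, and $x=M^{-1/2}\sum_b\xi_b$.

In either case, regard $F$ as a function of the blocks and put

$$\mathcal B(k)=\{\mathbb E[Fq]:q\text{ is }k\text{-admissible}\}.$$

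**Lemma B.3** (Blocks preserve the region)**.** *There is a nonnegative random variable $\Gamma_1$ with $\mathbb E\Gamma_1\le\gamma$ such that $d(\mathcal S(k),\mathcal B(k))\le2\gamma+\Gamma_1$ for all $k\le K$.*

*Proof. From updates to block policies.* A product update is also a product over blocks. For arbitrary spaces, Lemma B.2 makes it admissible while changing its scores by at most $\gamma$.

If all atoms are at least $\alpha$, Pinsker's inequality gives $\chi^2(Q_i\|P_i)\le2\,\mathrm{KL}(Q_i\|P_i)/\alpha$. Hence $\sum_b\chi_b\le\prod_b(1+\chi_b)=\|q\|_2^2\le e^{2K/\alpha}$, and the update is already admissible.

A Gaussian shift $m$ is obtained by shifting each block by $m/\sqrt M$. This has the same KL and $\|q\|_2^2=e^{\|m\|^2}\le e^{2K}$, so it is admissible.

It remains to convert an admissible $q$ into a member of $\mathcal P(k)$.

*Two properties of the partition.* For product updates, take the orthogonal Efron–Stein decomposition $F=\sum_{S\subseteq[H]}F_S$ (O'Donnell, 2014, Chapter 8). Here $F_S$ depends only on $x_S$ and has mean zero in each coordinate of $S$. Summing squared norms over both components of $F$ gives $\sum_S\|F_S\|^2\le2$.

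Call $S$ *colliding* if $|\beta(S)|\le D$ and $\beta$ is not injective on $S$. Two of its first $\min(|S|,D+1)$ elements must then share a block, which has probability at most $D^2/M$. Thus

$$\Delta_1=\sum_{S\text{ colliding}}\|F_S\|^2\quad\text{satisfies}\quad\mathbb E\Delta_1\le2D^2/M. \tag{B.4}$$

Let $\iota_i=\sum_{S\ni i,\,|S|\le D}\|F_S\|^2$, so that $\sum_i\iota_i\le2D$. In each nonempty block, choose as *leader* a coordinate with largest $\iota_i$. Let $\Delta_2$ be the maximum over blocks of the sum of $\iota_i$ over that block's nonleaders.

Nonnegative numbers with sum $s$ and maximum $s_0$ satisfy $(s-s_0)^2\le s^2-ss_0\le\sum_{i\ne j}\iota_i\iota_j$. Consequently,

$$\mathbb E\Delta_2^2\le\mathbb E\sum_{i\ne j:\,\beta(i)=\beta(j)}\iota_i\iota_j\le4D^2/M. \tag{B.5}$$

Neither $\Delta_1$ nor $\Delta_2$ depends on the policy.

*From block policies to product updates.* Let $q$ be $k$-admissible, with coordinate marginals $Q_i$. Call block $b$ heavy if $\chi_b>1$. There are at most $R$ heavy blocks. Define $\bar Q=\bigotimes_i\bar Q_i$, where $\bar Q_i=P_i$ for nonleaders of heavy blocks and $\bar Q_i=Q_i$ otherwise.

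Relative entropy is superadditive with respect to a product reference. Hence $\mathrm{KL}(\bar Q\|P)\le\sum_i\mathrm{KL}(Q_i\|P_i)\le k$.

Write $\bar q$ for the density of $\bar Q$, and put $\ell_i=dQ_i/dP_i-1$. Orthogonality gives $\sum_{\beta(i)=b}\|\ell_i\|^2\le\chi_b$. In a heavy block, this implies $\bar\chi_b\le\chi_b$. In any other block, it implies $\bar\chi_b\le e^{\chi_b}-1\le2\chi_b$. Since $1+2\chi_b\le(1+\chi_b)^2$, Eq. (B.2) applies to both $q$ and $\bar q$.

The truncation $q^{\le D}$ is the sum of the Efron–Stein components $q_S$ with $|\beta(S)|\le D$. Suppose $\beta$ is injective on $S$ and $S$ contains no nonleader of a heavy block. Independence of the blocks then gives

$$q_S=\prod_{i\in S}\ell_i=\bar q_S .$$

The remaining sets with $|\beta(S)|\le D$ carry at most $\Delta_1+R\Delta_2$ of the squared norm of $F$. Lemma B.1 and Cauchy–Schwarz yield

$$\|\mathbb E[Fq]-\mathbb E[F\bar q]\|_\infty\le2\gamma+\Gamma_1,\qquad\Gamma_1=2W\sqrt{\Delta_1+R\Delta_2}.$$

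By Eqs. (B.4)–(B.5) and $M\ge D^2$, we have $\mathbb E\Gamma_1\le4W\sqrt{RD}\,M^{-1/4}\le\gamma$.

*From block policies to Gaussian shifts.* The orthonormal Hermite polynomials on the line satisfy

$$\mathsf h_j\Big(M^{-1/2}\sum_by_b\Big)=\sum_{j_1+\dots+j_M=j}\Big(\frac{j!\,M^{-j}}{j_1!\cdots j_M!}\Big)^{1/2}\prod_b\mathsf h_{j_b}(y_b).$$

Apply this identity in each of the $H$ coordinates. Distinct Hermite basis functions of $x$ expand into disjoint sets of basis functions of the blocks. The squared norm of the degree-$j$ part of $F$ is therefore distributed over block degrees $(j_1,\dots,j_M)$ like $j$ balls thrown uniformly into $M$ bins.

As in Eq. (B.4), the components with at most $D$ nonzero block degrees, one of them at least two, have total squared norm at most $2D^2/M$.

Given a $k$-admissible $q$, let $m_b=\mathbb E[q_b\xi_b]$, and let $\bar q_b$ be the density of $N(m_b,I_H)$. The variational formula for relative entropy, applied to $\langle m_b,\xi_b\rangle$, gives $\|m_b\|^2/2\le\kappa_b$. So $\bar q$ has KL at most $k$, and $\|\bar q\|_2\le e^K\le W$.

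The densities $q_b$ and $\bar q_b$ agree in degrees zero and one. Lemma B.1 and Cauchy–Schwarz bound the score difference by $2\gamma+2W\sqrt{2D^2/M}\le3\gamma$.

Under $\bar q$, the vector $x$ has law $N(m,I_H)$ with $m=M^{-1/2}\sum_bm_b$. Since $\|m\|^2\le\sum_b\|m_b\|^2\le2k$, this law lies in $\mathcal P(k)$. Take $\Gamma_1=\gamma$. □

### B.3 Replacing blocks by sampled values

Let $\mathcal T(k)=\{\mathbb E[Fq^{\le D}]:q\text{ is }k\text{-admissible}\}$. The audit draws $L$ independent values of each block, independently across blocks. These define $F$ on the uniform space $[L]^M$. Let $\mathcal B'(k)$ and $\mathcal T'(k)$ be the analogues of $\mathcal B(k)$ and $\mathcal T(k)$ on that space.

We use the vector contraction inequality of Maurer (2016). If $\psi:\mathbb R^2\to\mathbb R$ is $\lambda$-Lipschitz in Euclidean norm, then for any class of $\mathbb R^2$-valued functions $\varphi$, any points $z_\ell$, and independent uniform signs,

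$$\mathbb E\sup_\varphi\sum_\ell\sigma_\ell\,\psi(\varphi(z_\ell))\le\sqrt2\,\lambda\;\mathbb E\sup_\varphi\sum_{\ell,j}\sigma_{\ell j}\,\varphi_j(z_\ell). \tag{B.6}$$

**Lemma B.4** (Sampling preserves the region)**.** *For any fixed block structure, there is a nonnegative random variable $\Gamma_2$ with $\mathbb E\Gamma_2\le\gamma$ such that $d(\mathcal T(k),\mathcal T'(k))\le\Gamma_2$ for all $k\le K$.*

*Proof.* Replace the blocks one at a time. It suffices to bound each replacement, uniformly in $k$, by a variable with mean at most $\gamma/M$.

*Isolating one block.* Condition on the earlier replacements. The other blocks form a fixed probability space $(\mathcal Y,\nu)$. The current block has law $\mu$, and its samples $z_1,\dots,z_L$ are still independent with that law. For $f\in L^2(\nu)$ with $\|f\|_2\le W$, put

$$\varphi_f(z)=\int F(z,y)f(y)\,d\nu(y)\in[-W,W]^2 .$$

Write an admissible density as $q=q_bg$, where $g$ is the product over the other blocks. Then

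$$q^{\le D}=f_0+q_bf_1,\qquad f_1=g^{\le D-1},\qquad f_0=g^{\le D}-g^{\le D-1}.$$

Both $f_0$ and $f_1$ have norm at most $W$. The truncated score equals

$$\mathbb E\varphi_{f_0}+\mathbb E[q_b\varphi_{f_1}]. \tag{B.7}$$

*Uniform convergence.* Place a grid of mesh $s=W/G$ on $[-W,W]^2$. It has at most $9G^2$ points. For each grid point $p$, define

$$\psi_p(u)=\prod_{j=1}^2(1-|u_j-p_j|/s)_+ .$$

These functions are $\sqrt2/s$-Lipschitz and sum to one on the square. They are the probabilities of randomly rounding $u$ to a grid point within distance $s$. Let

$$\tau=\sum_p\ \sup_{\|f\|_2\le W}\Big|\frac1L\sum_\ell\psi_p(\varphi_f(z_\ell))-\mathbb E_\mu\psi_p(\varphi_f)\Big| .$$

For this class, the expected supremum on the right of Eq. (B.6) is

$$W\,\mathbb E\Big\|\sum_{\ell,j}\sigma_{\ell j}F_j(z_\ell,\cdot)\Big\|_{L^2(\nu)}\le W\sqrt{2L}.$$

By symmetrization, each one-sided supremum in $\tau$ has mean at most $4\sqrt2\,G/\sqrt L$. Both one-sided suprema are nonnegative because $f=0$ is allowed. Therefore

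$$\mathbb E\tau\le102\,G^3/\sqrt L=G^{-3}.$$

*Transferring a policy.* Fix the sample and any $f$ in the ball. Let $X\sim\mu$, and let $A$ be uniform on $[L]$. The random roundings of $\varphi_f(X)$ and $\varphi_f(z_A)$ have laws within total variation $\tau$. Couple these roundings maximally, and then draw $X$ and $A$ from their conditional laws. Under this coupling,

$$\Pr\big(\|\varphi_f(X)-\varphi_f(z_A)\|_\infty>2s\big)\le\tau .$$

Use the coupling for $f=f_1$. Given $q_b$ on the original block, define $q'_b(A)=\mathbb E[q_b(X)\mid A]$. This is a density on $[L]$. By Jensen's inequality, neither $\kappa_b$ nor $\chi_b$ increases, so $q'_bg$ remains $k$-admissible. Cauchy–Schwarz gives

$$\big\|\mathbb E[q_b'\varphi_f]-\mathbb E[q_b\varphi_f]\big\|_\infty=\big\|\mathbb E\big[q_b(X)(\varphi_f(z_A)-\varphi_f(X))\big]\big\|_\infty\le2s+2W\sqrt{(1+R)\tau}.$$

The same bound controls the first term of Eq. (B.7), using $f=f_0$ and the constant density one.

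In the opposite direction, transfer a density $q_b'$ on $[L]$ by setting $q_b(X)=\mathbb E[q_b'(A)\mid X]$. The same argument applies. The factor $g$ may depend on the sample, since $\tau$ is a supremum over the entire ball.

One replacement thus moves the region by at most $4s+4W\sqrt{(1+R)\tau}$. Since $1+R\le G$, this has mean at most $8W/G\le\gamma/M$. □

### B.4 Proof of Theorem 2

*The estimator.* Condition on the partition and the sampled block values. Let $a^1,\dots,a^n$ be independent and uniform on $[L]^M$, with observed pairs $Y_j\in[0,1]^2$. Then $\mathbb E[Y_j\mid a^j]=F(a^j)$. Put $T_0=W^2/\gamma$ and define

$$\widehat J(q)=\frac1n\sum_j\min\{q(a^j),T_0\}\,Y_j,\qquad\widehat{\mathcal S}(k)=\{\widehat J(q):q\text{ is }k\text{-admissible on }[L]^M\}.$$

*Bias.* By Lemma B.1, Eq. (B.2) and $(u-T_0)_+\le u^2/T_0$, each component has bias at most

$$\mathbb E(q-T_0)_+\le\|q-q^{\le D}\|_1+W^2/T_0\le2\gamma .$$

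*Uniform deviation.* A reduced policy is a table of $ML$ entries in $[0,L]$. Rounding each entry down to a multiple of $\gamma/(ML^{M-1})$ changes $q$ by at most $\gamma$ pointwise. The logarithm of the number of rounded tables is $O(M^2L\log(L/\gamma))$.

By Hoeffding's inequality and a union bound,

$$n=O\big(T_0^2\gamma^{-2}M^2L\log(L/\gamma)\big)$$

labels make the estimate for every rounded table accurate to within $\gamma$ of its expectation, with probability $0.99$. Rounding adds at most $2\gamma$, and bias adds at most $2\gamma$. On this event, $d(\widehat{\mathcal S}(k),\mathcal B'(k))\le5\gamma$ for all $k\le K$.

*Combining the errors.* Lemma B.1 gives $d(\mathcal B(k),\mathcal T(k))\le\gamma$ and $d(\mathcal B'(k),\mathcal T'(k))\le\gamma$. Together with Lemmas B.3 and B.4, this yields

$$\sup_{k\le K}d\big(\widehat{\mathcal S}(k),\mathcal S(k)\big)\le9\gamma+\Gamma_1+\Gamma_2 .$$

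By Markov's inequality, $\Gamma_1+\Gamma_2\le40\gamma$ with probability at least $0.95$. The error is therefore at most $49\gamma<\epsilon$ with probability at least $0.94$.

*Counting labels.* Each of $D,M,G,L,n$ is at most a fixed power of $W/\gamma$. For arbitrary spaces,

$$\log W=\tfrac D2\log(1+2R)=O\big((K+\log(1/\epsilon))K/\epsilon\big).$$

In the other two cases, $W=e^{2K/\alpha}$ and $W=e^{2K}$, respectively. These give the three stated bounds. Each child uses one independent draw from every block, so its marginal law is $P$. No query depends on a label. □

# C Dependence on the budget

This appendix proves Proposition 1. Let $P$ be uniform on $A$ responses, with $V\equiv1$. Compare $U\equiv1$ with the utility that vanishes at a single uniformly chosen response $x_*$.

The two executions of an audit agree until it queries $x_*$. With $n$ labels, their transcript laws are within total variation $n/A$. Distinguishing them with probability $2/3$ requires $n\ge A/3$. The first utility has gap zero, so it remains to make the second gap larger than $2\epsilon$.

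*A large alphabet.* Take $H=1$ and $A=\lfloor e^{K/(3\epsilon)}\rfloor$. By convexity, the policy $(1-3\epsilon)P+3\epsilon\,\delta_{x_*}$ has KL at most $3\epsilon\log A\le K$. Its error rate is at least $3\epsilon$.

*Binary coordinates.* Take $H=\lfloor K/\log2\rfloor$, so that $A=2^H\ge e^K/2$. The point mass at $x_*$ is a product policy with KL at most $K$ and error rate one. □
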